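\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,lined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\Veff}{V_\text{eff}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Volume-independent convergence of Monte Carlo sampling\\ through curved Radial Updates}
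\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Radial updates are known to make the hybrid Monte Carlo (HMC) and related algorithms converge exponentially on non-compact spaces. The existing theorem does not say how the rate depends on the number $N$ of degrees of freedom. We show that thermalisation can take $\e^{\Omega(N)}$ steps, however the radial update is chosen, and we remove this obstruction by moving along curved rays. The new update costs one evaluation of the potential. It converts the convergence of an arbitrary algorithm on a box of the size of typical equilibrium fluctuations into convergence on the whole space. The loss is a constant independent of $N$, no drift condition is needed, and the thermalisation bounds are uniform in the starting point. For polynomial lattice theories, the HMC with an integrator of order $m$ then relaxes as fast as the Langevin diffusion, up to logarithms, using $N^{1/m+o(1)}$ force evaluations per trajectory. For massive $\phi^4$ theory and $m\ge6$, the worst-case thermalisation time drops from exponentially many to polylogarithmically many trajectories.
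\end{abstract}

\section{Introduction}

A proof of exponential convergence says little about a simulation unless the exponent is under control. In lattice field theory the number $N$ of variables is large, and a rate of order $\e^{-N}$ cannot be told apart from no convergence at all.

The hybrid Monte Carlo (HMC) algorithm~\cite{Duane} with a fixed step size generally fails to converge exponentially when the potential grows faster than quadratically~\cite{RT,Livingstone}. Kennedy and Yu~\cite{KY} repaired this with an additional Metropolis step in the radial direction. Ostmeyer~\cite[Theorem~3]{Ostmeyer} extended their result as follows. Suppose that an algorithm satisfies a Doeblin condition on compact sets (CDC) and a weak drift condition. Substitute the radius by $r=f(z)$ so that the effective potential grows exponentially in $z$, and add a symmetric additive update of $z$. Then the combined algorithm converges exponentially. The proof uses Harris' theorem. Its prefactor grows with the potential of the starting point, and its rate depends on a Doeblin constant, which typically deteriorates quickly with the dimension~\cite{QH}.

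The main results of this work are three-fold. First, we construct a radial update along curved rays for which this theorem holds with explicit constants that depend neither on $N$ nor on the starting point (theorem~\ref{th:main}). The drift condition is dropped. The Doeblin condition is replaced by weaker conditions on a single box, and the size of this box is optimal up to a constant. Second, we show that the change of the update is necessary. With straight rays, the HMC can need $\e^{\Omega(N)}$ trajectories even if the radius is sampled exactly (theorem~\ref{th:straight}). Third, we verify the conditions of theorem~\ref{th:main} for the HMC on polynomial lattice theories (theorem~\ref{th:hmc}).

Changes of variables were used to obtain geometric ergodicity by Johnson and Geyer~\cite{JG}. Maps to a bounded domain give convergence that is uniform in the starting point~\cite{YLR,GLRY,BM}, and we borrow this idea. In particular, Bre\v{s}ar and Mijatovi\'c~\cite{BM} prove uniform ergodicity for all polynomial tails, and mixing bounds polynomial in the dimension when the transformed density is log-concave. Steep potentials are treated for random-walk Metropolis in Ref.~\cite{Power}. These works analyse specific samplers. Like Ref.~\cite{Ostmeyer}, we augment an arbitrary one, and theorem~\ref{th:main} assumes no convexity. Updates along the orbits of a group are discussed by Liu and Sabatti~\cite{LS}. Combining confinement with a local Poincar\'e inequality is a standard strategy~\cite{BBCG,TM}. Our contribution is a choice of orbits for which this strategy loses nothing in the volume.

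The update is described informally in section~\ref{sec:algorithm}. Section~\ref{sec:formal} contains the precise statements, and section~\ref{sec:conclusion} lists what remains open.

\section{The algorithm}\label{sec:algorithm}

\subsection{Basic idea}

Take $V(x)=\sum_{i=1}^Nx_i^4$ and a configuration that is typical except for one large component. The usual radial update $x\mapsto\e^\gamma x$ rescales all components and has the Jacobian $\e^{N\gamma}$. It can remove a substantial part of the outlier only if the outlier carries an energy of order $N$. Components of size $N^{1/4}$ therefore survive, although the largest component in equilibrium has size $(\ln N)^{1/4}$. One such component can make the molecular dynamics unstable.

Instead, we add the same random number to all the quantities $|x_i/R_*|^{-k}$, where $R_*$ is a threshold and $k$ is of order $\ln N$. A positive shift of order one brings every component above $R_*$ back to about $R_*$, however large it was. A component below $R_*/2$ changes by a relative amount of at most order $2^{-k}$. If $2^k\ge N$, all the small components together contribute only $\mathcal{O}(1)$ to the logarithm of the Jacobian. The result is algorithm~\ref{alg:curved}.

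\begin{algorithm}[tb]
\caption{Curved radial update for $p(x)\propto\e^{-V(x)}$ on $\R^N$. It is alternated with any other algorithm for the same target. Valid parameters for polynomial potentials are given in theorem~\ref{th:hmc}.}\label{alg:curved}
\SetKwInOut{Input}{input}
\SetKwInOut{Params}{parameters}
\Params{exponent $k$, threshold $R_*$}
\Input{configuration $x\in\R^N$}
sample $\gamma\sim\mathcal{N}(0,2)$\;
$t_i\gets1+\frac\gamma3|x_i/R_*|^k$ for all $i$\;
\lIf{$\min_it_i\le0$}{\Return $x$}
$x_i'\gets x_it_i^{-1/k}$ for all $i$\;
\Return $x'$ with probability $\min\big(1,\e^{V(x)-V(x')}\prod_it_i^{-1-1/k}\big)$, and $x$ otherwise\;
\end{algorithm}

\subsection{Applications and examples}

It suffices that the largest components of a configuration feel a restoring force (lemma~\ref{th:sitewise}). This holds for $\phi^4$ theory on any graph of bounded degree and at any coupling, including the broken phase. It also holds for $V(x)=\frac12|x|^2+W(x)$ with a non-local interaction $W$ whose force per site is bounded.

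The update is designed to act on large outliers, and it does little in equilibrium. Where the straight radial update of Ref.~\cite{Ostmeyer} is useful for decorrelating the radius, it can be kept as part of the other algorithm.

\section{Formal derivation}\label{sec:formal}

Section~\ref{sec:main} proves the general convergence theorem. Section~\ref{sec:straight} gives the lower bound for straight rays, and section~\ref{sec:tuning} fixes the parameters for the HMC. The proofs for the latter two are in appendix~\ref{sec:proofs}.

\subsection{Curved radial update and exponential convergence}\label{sec:main}

A configuration $x\in X$ consists of $N$ radii $r_i=f(z_i)$, $z_i\in\R$, and a variable $\theta$ in an arbitrary $\sigma$-finite measure space. The variable $\theta$ collects signs, angles or gauge links. The target is the probability distribution
\[
\pi(\md z\,\md\theta)\propto\e^{-\Veff(z,\theta)}\,\md z\,\md\theta\,,
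\]
so the effective potential $\Veff$ includes all Jacobians. The case $N=1$ is the setting of Ref.~\cite{Ostmeyer}, in any dimension. For a real field $x\in\R^N$ we take $z_i=\ln|x_i|$ and $\Veff=V-\sum_iz_i$. We write $z_{\max}=\max_iz_i$.

For functions, $\|\cdot\|$ is the norm of $L^2(\pi)$. The total variation distance takes values in $[0,1]$, and $\chi^2(\nu)=\|\md\nu/\md\pi-1\|^2$. For a Markov kernel $K$ with stationary distribution $\pi$, not necessarily reversible, we set
\begin{equation}\label{eq:diss}
\cD_K(g)=\|g\|^2-\|Kg\|^2=\int\Var_{K(x,\cdot)}(g)\,\pi(\md x)\,.
\end{equation}
Adding a constant to $g$ does not change $\cD_K(g)$.

\begin{definition}[Curved radial update]\label{def:update}
Fix $k>0$, $z_*\in\R$ and a symmetric probability measure $\rho$ on $\R$ with $q=\rho([1,2])>0$. Substitute
\[
u_i=3\,\e^{-k(z_i-z_*)}\,,\qquad U(x)=\Veff(z,\theta)+\sum_i\ln u_i\,,
\]
so that $\pi\propto\e^{-U}\md u\,\md\theta$. Let $\Phi_\gamma$ add $\gamma$ to every $u_i$ and leave $\theta$ fixed. The update $S$ samples $\gamma\sim\rho$. It rejects if $u_{\min}+\gamma\le0$, where $u_{\min}=\min_iu_i$. Otherwise it accepts $\Phi_\gamma x$ with probability $\min(1,\e^{U(x)-U(\Phi_\gamma x)})$.
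\end{definition}

\begin{remark}
Translations preserve $\md u$, so $S$ satisfies detailed balance. Every non-trivial symmetric $\rho$ has $q>0$ after rescaling $\gamma$. For example, $\mathcal{N}(0,2)$ has $q>0.16$, and $\gamma=\pm1$ has $q=\frac12$.

For real fields, $S$ is algorithm~\ref{alg:curved} with $R_*=\e^{z_*}$. That algorithm is also defined when some components vanish, and inequality~\eqref{eq:return} below extends to such points by continuity.
\end{remark}

\begin{definition}[Return condition]
For $\epsilon\in(0,1]$ define the box
\[
\cC=\{u_{\min}\ge\epsilon\}=\left\{z_{\max}\le z_*+\tfrac1k\ln\tfrac3\epsilon\right\}.
\]
The return condition holds with parameter $\epsilon$ if
\begin{equation}\label{eq:return}
U(\Phi_\gamma x)\le U(x)+\ln\epsilon\qquad\text{for all }x\notin\cC\text{ and }\gamma\in[1,2]\,.
\end{equation}
\end{definition}

\begin{lemma}[A single radius]\label{th:single}
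Let $N=1$. Suppose that $\Veff$ is bounded above on bounded ranges of $z$ and that $\Veff(z,\theta)-2kz\to\infty$ as $z\to\infty$, both uniformly in $\theta$. Then the return condition holds for all sufficiently small $\epsilon$.
\end{lemma}

\begin{proof}
For $u<\epsilon$ we have $u+\gamma\in[1,3]$, so $U(\Phi_\gamma x)$ is bounded above by a constant. On the other hand, $U(x)+\ln\epsilon\ge U(x)+\ln u=\Veff-2kz+\text{const}$, which tends to infinity as $u\to0$.
\end{proof}

\begin{lemma}[Site-wise confinement]\label{th:sitewise}
Let $\Veff$ be continuously differentiable in $z$. Suppose that there are $\ell,B>0$ and a function $G$ such that, whenever $z_{\max}\ge z_*$,
\begin{equation}\label{eq:sitewise}
\frac{\partial\Veff}{\partial z_i}\ge
\begin{cases}
G(z_{\max})&\text{if }z_i\ge z_{\max}-\ell\,,\\
-B\,G(z_{\max})&\text{else.}
\end{cases}
\end{equation}
If $k\ge\ell^{-1}\ln((2B+1)N)$ and $G\ge4k$ on $[z_*,\infty)$, then the return condition holds for every $\epsilon\in(0,1]$.
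\end{lemma}

\begin{remark}
Exponential growth of the effective potential, as required in Ref.~\cite{Ostmeyer}, corresponds to an exponential $G$. Here it is imposed site by site, and any $G$ that tends to infinity will do. The box $\cC$ ends roughly where $G$ reaches the order $\ln N$.
\end{remark}

\begin{proof}
Since $\md z_i/\md u_i=-1/(ku_i)$, the derivative of $U$ along a curved ray is
\[
\frac{\md}{\md s}U(\Phi_sx)\Big|_{s=0}=-\frac1{ku_{\min}}\sum_i\e^{-k(z_{\max}-z_i)}\left(\frac{\partial\Veff}{\partial z_i}-k\right).
\]
Let $u_{\min}\le3$, that is $z_{\max}\ge z_*$, and abbreviate $G=G(z_{\max})\ge4k$. A site attaining the maximum contributes at least $\frac34G$ to the sum. The other sites with $z_i\ge z_{\max}-\ell$ contribute non-negative terms. The remaining sites together contribute at least $-N\e^{-k\ell}(B+\frac14)G\ge-\frac12G$. Hence the sum is at least $\frac14G\ge k$, and the derivative is at most $-1/u_{\min}$.

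For $x\notin\cC$ and $0\le s\le\gamma\le2$ we have $u_{\min}+s\le3$. Integration in $s$ gives
\[
U(\Phi_\gamma x)-U(x)\le\ln\frac{u_{\min}}{u_{\min}+\gamma}\le\ln\epsilon\qquad\text{for }\gamma\in[1,2]\,.\qedhere
\]
\end{proof}

\begin{definition}[Local gap condition]
A kernel $K$ with stationary distribution $\pi$ satisfies the local gap condition (LGC) on $\cC$ with constants $\xi>0$ and $\Lambda\ge0$ if for every $g\in L^2(\pi)$ there is a $c\in\R$ with
\begin{equation}\label{eq:lgc}
\|(Kg-c)\mathbf{1}_\cC\|^2\le\xi^{-1}\cD_K(g)+\Lambda\,\|(Kg-c)\mathbf{1}_{X\setminus\cC}\|^2\,.
\end{equation}
\end{definition}

\begin{remark}
A Doeblin condition $K(x,\cdot)\ge\xi\nu$ on $\cC$ implies the LGC with the same $\xi$ and $\Lambda=0$. Indeed, it gives $\Var_{K(x,\cdot)}(g)\ge\xi\,(Kg(x)-\nu(g))^2$ for $x\in\cC$. Unlike a Doeblin condition, the LGC does not require the transition probabilities from distant points to overlap.
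\end{remark}

\begin{theorem}[Volume-independent convergence]\label{th:main}
Let the return condition hold with parameter $\epsilon$, for instance by lemma~\ref{th:single} or~\ref{th:sitewise}. Let $K$ be any Markov kernel with stationary distribution $\pi$, and let $T=SK$ be the curved radial update followed by $K$.
\begin{enumerate}[(a)]
\item If $\|K(x,\cdot)-K(y,\cdot)\|_\TV\le1-\xi$ for all $x,y\in\cC$, then
\[
\sup_{x\in X}\|T^n(x,\cdot)-\pi\|_\TV\le(1-q\xi)^n\,.
\]
\item If $K$ satisfies the LGC on $\cC$ and $4\epsilon(1+\Lambda)\le1$, then for every initial distribution $\nu$
\[
\chi^2(\nu T^n)\le(1+\kappa)^{-n}\chi^2(\nu)\,,\qquad\kappa=\min\left(\frac\xi2,\frac{q^2}{4(1+\Lambda)}\right).
\]
\item Assume in addition to the hypotheses of (b) that $K(x,\cdot)\ge\zeta\,Q(x,\cdot)$ for $x\in\cC$, where $\zeta>0$ and $Q$ is a Markov kernel with $Q(x,\cdot)\le M\pi$. Then
\[
\sup_{x\in X}\|T^{2n}(x,\cdot)-\pi\|_\TV\le(1-q\zeta)^n+\sqrt M\,(1+\kappa)^{-n/2}\,.
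\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma\in[1,2]$. Then $\Phi_\gamma x\in\cC$ for every $x$, and this proposal is always accepted if $x\notin\cC$. Therefore
\begin{equation}\label{eq:split}
S=qS_1+(1-q)S_2\,,\qquad S_1(x,\cC)=1\quad\text{for all }x\in X\,,
\end{equation}
with Markov kernels $S_1$ and $S_2$.

(a) Equation~\eqref{eq:split} gives $\|T(x,\cdot)-T(y,\cdot)\|_\TV\le1-q\xi$ for all $x,y\in X$. Thus $T$ contracts the total variation distance by this factor.

(b) Let $v\in L^2(\pi)$ and $\gamma\in[1,2]$. The map $\Phi_\gamma$ is injective and preserves $\md u\,\md\theta$, so~\eqref{eq:return} implies
\begin{equation}\label{eq:shift}
\int_{X\setminus\cC}v(\Phi_\gamma x)^2\,\pi(\md x)\le\epsilon\|v\|^2\,.
\end{equation}
For $x\notin\cC$ every proposal with $\gamma\in[-2,-1]$ is rejected, because $u_{\min}<1$. The update therefore stays at $x$ with probability at least $q$. Writing the variance as half the mean squared difference of two independent samples, we find
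\[
\Var_{S(x,\cdot)}(v)\ge q\int_{[1,2]}\big(v(x)-v(\Phi_\gamma x)\big)^2\rho(\md\gamma)\,,\qquad x\notin\cC\,.
\]
Now integrate $v(x)^2\le2(v(x)-v(\Phi_\gamma x))^2+2v(\Phi_\gamma x)^2$ over $x\notin\cC$ and $\gamma\in[1,2]$. This yields
\begin{equation}\label{eq:outside}
\|v\mathbf{1}_{X\setminus\cC}\|^2\le\frac2{q^2}\cD_S(v)+2\epsilon\|v\|^2\,.
\end{equation}

Take $g$ with $\pi(g)=0$ and put $v=Kg-c$, with $c$ from the LGC. By~\eqref{eq:lgc} and~\eqref{eq:outside},
\[
\|v\|^2\le\frac{\cD_K(g)}\xi+(1+\Lambda)\|v\mathbf{1}_{X\setminus\cC}\|^2
\le\frac{\cD_K(g)}\xi+\frac{2(1+\Lambda)}{q^2}\cD_S(Kg)+\frac12\|v\|^2\,.
\]
Hence $\kappa\|v\|^2\le\cD_K(g)+\cD_S(Kg)=\|g\|^2-\|Tg\|^2$. Since $Kg$ has mean zero, $\|Tg\|\le\|Kg\|\le\|v\|$. We obtain $(1+\kappa)\|Tg\|^2\le\|g\|^2$. The adjoint of $T$, which propagates densities, has the same norm on functions of mean zero.

(c) By~\eqref{eq:split}, $T=q\zeta T_1+(1-q\zeta)T_2$ with Markov kernels $T_1=S_1Q$ and $T_2$. Run the chain by choosing between $T_1$ and $T_2$ with independent coins. With probability $1-(1-q\zeta)^n$, the kernel $T_1$ is used during the first $n$ steps. Given the time of its first use, the distribution right after that step is bounded by $M\pi$ and so has $\chi^2\le M$. At least $n$ further steps follow. The claim results from (b) and $\|\nu-\pi\|_\TV\le\sqrt{\chi^2(\nu)}$.
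\end{proof}

\begin{corollary}[Uniform convergence without drift condition]\label{th:old}
On a radial manifold as in Ref.~\cite{Ostmeyer}, let $\Veff$ be continuous with $\Veff(z,\theta)/z\to\infty$ as $z\to\infty$, uniformly in $\theta$. Combine any algorithm that has the stationary distribution $\pi$ and satisfies the CDC with the update of definition~\ref{def:update} for $N=1$. Then $\sup_x\|T^n(x,\cdot)-\pi\|_\TV$ decays exponentially.
\end{corollary}

\begin{proof}
Lemma~\ref{th:single} applies and $\cC$ is a compact ball. The CDC on $\cC$ gives the hypothesis of theorem~\ref{th:main}(a).
\end{proof}

\begin{remark}
Corollary~\ref{th:old} covers all potentials and algorithms admitted by Theorem~3 of Ref.~\cite{Ostmeyer}, whose growth condition we read uniformly in the angle, as its proof does. This special case is close in spirit to Ref.~\cite{BM}. The main gain of theorem~\ref{th:main} is the small size of $\cC$ for large $N$.

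This size is optimal. For $V=\sum_ix_i^a$ with even $a$, lemma~\ref{th:sitewise} gives a box of half-width $\mathcal{O}((\ln N)^{1/a})$. Any stationary update that reaches a set with probability $q$ from everywhere forces that set to have probability at least $q$. But a single site exceeds $(\frac12\ln N)^{1/a}$ with probability $N^{-1/2-o(1)}$, so the probability of the box of that half-width tends to zero.
\end{remark}

\subsection{Convergence along straight rays}\label{sec:straight}

For a polynomial $F$, let $\|F\|_1$ be the sum of the moduli of its coefficients.

\begin{definition}[Polynomial lattice potential]
A polynomial lattice potential on $\R^N$ has the form
\[
V(x)=\lambda\sum_ix_i^a+W(x)\,,
\]
where $\lambda>0$, $a\ge4$ is even, and $W$ is a polynomial of degree less than $a$ with $W(0)=0$ and $\|\partial_iW\|_1\le w$ for all $i$.
\end{definition}

\begin{remark}
The standard example is $\phi^4$ theory, with $a=4$ and $W=\frac12\sum_{\langle ij\rangle}(x_i-x_j)^2+\frac\mu2\sum_ix_i^2$ on a graph of bounded degree. We call it massive if $\mu>0$.

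For $r=\|x\|_\infty\ge1$ we have $\partial\Veff/\partial z_i=x_i\partial_iV-1\ge a\lambda x_i^a-wr^{a-1}-1$. Hence condition~\eqref{eq:sitewise} holds with
\begin{equation}\label{eq:polyG}
\ell=\ln2\,,\qquad B=1\,,\qquad G=\lambda(r/2)^a
\end{equation}
as soon as $r$ exceeds a constant that depends only on $a$, $\lambda$ and $w$.
\end{remark}

\begin{definition}[HMC of order $m$]
Let $H(x,p)=V(x)+\frac12|p|^2$. One integrator step of size $h$ is a fixed palindromic sequence of alternating kicks $p\mapsto p-\beta_jh\nabla V(x)$ and drifts $x\mapsto x+\alpha_jhp$. It begins with a kick, and all coefficients are non-zero. It has order $m\ge2$, meaning that it agrees with the Hamiltonian flow up to $\mathcal{O}(h^{m+1})$ for every smooth $V$. A trajectory of the HMC samples $p\sim\mathcal{N}(0,I)$, performs $\tau/h\in\mathbb{N}$ steps, and accepts the end point with probability $\min(1,\e^{-\Delta H})$.
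\end{definition}

The leapfrog integrator has $m=2$, and integrators of every even order exist~\cite{CG,Yoshida}. From now on, constants such as $c$, $C$ and $N_0$ depend only on $a$, $\lambda$, $w$, $q$ and the integrator, unless stated otherwise.

\begin{theorem}[Exponential slowing down with straight rays]\label{th:straight}
There are constants $C_0$ and $N_0$ with the following property. Let $V$ be a polynomial lattice potential with $N\ge N_0$. Run the HMC with any trajectory length and with step size
\[
h\ge C_0N^{-\frac12+\frac1a}\,.
\]
Between trajectories, apply any updates that have the stationary distribution $\pi$ and preserve the direction $x/|x|$. Then there is an initial distribution for which the total variation distance from $\pi$ after $n$ trajectories is at least $\frac12-4n\,\e^{-N/2}$.
\end{theorem}

\begin{remark}
The theorem covers every substitution and every kernel allowed in Refs.~\cite{KY,Ostmeyer} for the Euclidean radius, as well as an exact heat bath for it. For $a\ge6$ it applies to the customary scaling $h\propto N^{-1/4}$~\cite{Beskos}. For $\phi^4$ theory, it shows that no integrator of higher order can use steps much larger than $N^{-1/4}$ without an exponentially long worst-case thermalisation time.
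\end{remark}

\subsection{Parameter tuning for the HMC}\label{sec:tuning}

Let $P\ge2$ be an upper bound on the Poincar\'e constant of $\pi$, so that $\Var_\pi(g)\le P\int|\nabla g|^2\md\pi$. The best such constant is the relaxation time of the Langevin diffusion. Put $L=\ln(NP)$.

\begin{theorem}[HMC with curved radial update]\label{th:hmc}
There are constants $c_1$, $C_1$, $c$, $C$ and $N_0$ with the following property. Let $V$ be a polynomial lattice potential with $N\ge N_0$. Use the curved radial update and an HMC of order $m$ with
\[
k=2L\,,\qquad R_*=2\left(\frac{4k}\lambda\right)^{1/a},\qquad h\le N^{-1/m}L^{-C_1}\,,\qquad\frac{c_1}{2L^2}\le\tau\le\frac{c_1}{L^2}\,.
\]
\begin{enumerate}[(i)]
\item With one trajectory after each radial update,
\[
\chi^2(\nu T^n)\le\left(1+\frac c{PL^4}\right)^{-n}\chi^2(\nu)\,.
\]
Moreover, for $\delta\in(0,1)$ we have $\sup_x\|T^n(x,\cdot)-\pi\|_\TV\le\delta$ whenever $n\ge CPL^4(NL+\ln\frac1\delta)$.
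\item Suppose that $\nabla^2V\ge\mu I$ with $\mu>0$. Take $P=\max(2,1/\mu)$, and let the constants depend on $\mu$ as well. With $n_0\ge CL^5$ trajectories after each radial update,
\[
\sup_{x\in\R^N}\|T^n(x,\cdot)-\pi\|_\TV\le(1-q/4)^n\,.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The value of $P$ in (ii) is admissible by the Brascamp--Lieb inequality~\cite{BL}. If $h$ is of the order of its upper bound, a trajectory costs $N^{1/m}L^{\mathcal{O}(1)}$ force evaluations. Part (ii) then reaches the accuracy $\delta$ from any starting point with $N^{1/m}(\ln N)^{\mathcal{O}(1)}\ln\frac1\delta$ force evaluations. For massive $\phi^4$ theory and $m\ge6$, the same HMC satisfies the hypothesis of theorem~\ref{th:straight} for large $N$. With straight radial updates it needs at least $\e^{N/2}/16$ trajectories to reach the accuracy $\frac14$.

The local analysis of the HMC in the appendix adapts known ideas. Higher-order integrators were analysed for separable convex potentials by Mangoubi and Smith~\cite{MS}. The use of a Frobenius bound on third derivatives follows Chen and Gatmiry~\cite{ChenG}. Coupling two chains until they leave a region of high acceptance is the method of Bou-Rabee and Oberd\"orster~\cite{BO}.
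\end{remark}

\section{Conclusion}\label{sec:conclusion}

A radial update along straight rays controls the total energy of a configuration, but not how this energy is distributed over the sites. Theorem~\ref{th:straight} shows that the price can be exponential in the volume. Curved rays control the largest component instead. By theorem~\ref{th:main}, an algorithm then only has to perform well on a box of the size of equilibrium fluctuations, and its behaviour elsewhere is irrelevant. Theorem~\ref{th:hmc} turns this into explicit bounds for the HMC.

Two limitations remain. Without convexity, our thermalisation bound exceeds the relaxation bound by a factor of order $NL$. Furthermore, we bound the energy error by its worst case in the box. For the leapfrog integrator this requires $h$ of order $N^{-1/2}$, whereas $N^{-1/4}$ suffices for product measures in equilibrium~\cite{Beskos}.

\appendix
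\section{Collection of proofs}\label{sec:proofs}

We first record elementary bounds for polynomial lattice potentials. For $\|x\|_\infty\le r$ with $r\ge1$, the coefficient bound gives, for every $i$,
\begin{equation}\label{eq:rows}
|\partial_iW|\le wr^{a-2}\,,\qquad|\partial_iV|+\sum_j|\partial_i\partial_jV|+\sum_{j,l}|\partial_i\partial_j\partial_lV|\le Cr^a\,.
\end{equation}
A monomial of degree $j$ with exponents $n_i$ has modulus at most $\sum_i\frac{n_i}j|x_i|^j$. Hence $|W|$ and $|x\cdot\nabla W|$ are at most $w\sum_i(|x_i|+|x_i|^{a-1})$. With $\sigma=\frac1N\sum_ix_i^a$, H\"older's inequality gives
\begin{equation}\label{eq:W}
|W|,\ |x\cdot\nabla W|\le wN\big(\sigma^{1/a}+\sigma^{1-1/a}\big)\,,\qquad\tfrac\lambda2N\sigma-CN\le V\le CN(1+\sigma)\,.
\end{equation}

\begin{proof}[Proof: Exponential slowing down, theorem~\ref{th:straight}]
Consider the cone $A=\{x\ne0:\|x\|_\infty^a\ge\frac12\sum_ix_i^a\}$. It has positive probability, and no update along straight rays leaves it. We show that the HMC rarely leaves it either.

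\emph{The radius.} On the ray $x=\e^t\theta$, the conditional density of $t$ is proportional to $\e^{Nt-V}$. Its logarithmic derivative is $N-a\lambda N\sigma-x\cdot\nabla W$. By~\eqref{eq:W} there are constants $0<\sigma_0<\sigma_1$ such that this derivative is at least $N/2$ for $\sigma\le\e^a\sigma_0$ and at most $-N/2$ for $\sigma\ge\e^{-a}\sigma_1$. The shift $t\mapsto t+1$ thus multiplies the density on $\{\sigma<\sigma_0\}$ by at least $\e^{N/2}$. The shift $t\mapsto t-1$ does the same on $\{\sigma>\sigma_1\}$. So on every ray
\begin{equation}\label{eq:shell}
\pi\big(\sigma\notin[\sigma_0,\sigma_1]\bigm|\theta\big)\le2\e^{-N/2}\,.
\end{equation}
A point of $A$ with $\sigma\in[\sigma_0,\sigma_1]$ has $V(x)\le CN$ and $\|x\|_\infty\ge r_N=(\sigma_0N/2)^{1/a}$.

Apply lemma~\ref{th:sitewise} with~\eqref{eq:polyG}, and then~\eqref{eq:shift} with $v=1$ and $\epsilon=\frac14$. This shows that a box of half-width $\mathcal{O}((\ln N)^{1/a})$ has probability at least $\frac34$. For large $N$ this half-width is less than $r_N$, and therefore $\pi(A)\le\frac14+2\e^{-N/2}\le\frac12$.

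\emph{The trajectory.} Let $x\in A$ with $\sigma\in[\sigma_0,\sigma_1]$. By Chernoff's bound, $|p|^2\le4N$ except with probability at most $(4\e^{-3})^{N/2}\le\e^{-N/2}$. Assume $|p|^2\le4N$.

Merge the two equal kicks where consecutive integrator steps meet. The trajectory then alternates kicks and drifts, with coefficients of modulus at least a constant $b_0>0$. By~\eqref{eq:rows}, for large $N$ we have $\|\nabla V\|_\infty\ge\lambda\|x\|_\infty^{a-1}$ whenever $\|x\|_\infty\ge r_N$. Choose $C_0$ so large that
\begin{equation}\label{eq:C0}
b_0^2\lambda h^2r_N^{a-2}\ge4\,,\qquad\tfrac12b_0\lambda hr_N^{a-1}\ge2\sqrt N\,.
\end{equation}
This is possible since $h^2r_N^{a-2}\ge cC_0^2$ and $hr_N^{a-1}\ge cC_0\sqrt N$.

We claim that before every kick the current values $r=\|x\|_\infty$ and $s=\|p\|_\infty$ satisfy
\[
r\ge r_N\,,\qquad s\le\tfrac12b_0\lambda hr^{a-1}\,.
\]
This is true initially. If it holds before a kick, then afterwards $s'\ge\frac12b_0\lambda hr^{a-1}$, and $b_0hs'\ge2r$ by~\eqref{eq:C0}. The next drift gives $r'\ge b_0hs'-r\ge\frac12b_0hs'\ge r$. Finally $s'\le2r'/(b_0h)\le\frac12b_0\lambda h(r')^{a-1}$, again by~\eqref{eq:C0}. This proves the claim.

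The trajectory ends with a kick, so its final momentum has $\|p\|_\infty\ge\frac12b_0\lambda hr_N^{a-1}\ge cC_0\sqrt N$. The initial energy is at most $CN$, and $V\ge-CN$ everywhere. After increasing $C_0$ we get $\Delta H\ge N$.

\emph{Leaving the cone.} Adding the exceptional probabilities gives
\[
\int_AK(x,\R^N\setminus A)\,\pi(\md x)\le\big(3\e^{-N/2}+\e^{-N}\big)\pi(A)\le4\e^{-N/2}\pi(A)\,.
\]
Start the chain in $\pi(\cdot\,|A)$. By stationarity its distribution is bounded by $\pi/\pi(A)$ at all times. Hence any given trajectory moves it out of $A$ with probability at most $4\e^{-N/2}$. After $n$ trajectories it lies in $A$ with probability at least $1-4n\,\e^{-N/2}$, whereas $\pi(A)\le\frac12$.
\end{proof}

\begin{proof}[Proof: HMC with curved radial update, theorem~\ref{th:hmc}]
Let $K$ denote one trajectory and put $\epsilon=1/(4+32P)$. For large $N$, lemma~\ref{th:sitewise} applies with~\eqref{eq:polyG}, and $(3/\epsilon)^{1/k}\le2$. The return condition thus holds for $\cC=\{\|x\|_\infty\le R\}$, where $2\le R_*\le R\le2R_*$. We work on the larger box $\cB=\{\|x\|_\infty\le2R\}$.

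Since $R^a\le CL$, there is a constant $C_2\ge1$ such that $b=C_2L$ is at least $3R$ and bounds the second expression in~\eqref{eq:rows} for $\|x\|_\infty\le3R$. On that set
\begin{equation}\label{eq:tensors}
\|\nabla^2V\|_\text{op}\le b\,,\qquad\|\nabla^3V[v]\|_\text{F}\le b|v|\,.
\end{equation}
The first bound holds because $\nabla^2V$ is symmetric with absolute row sums at most $b$. The bound on the Frobenius norm follows from the Cauchy--Schwarz inequality,
\[
\sum_{j,l}\Big(\sum_i\partial_i\partial_j\partial_lV\,v_i\Big)^2\le b\sum_{i,j,l}|\partial_i\partial_j\partial_lV|\,v_i^2\le b^2|v|^2\,.
\]
By the choice of $c_1$, we may take $\tau b^2\le c_1C_2^2$ as small as we like. In steps 1 and 2 we assume $x\in\cB$ and $\|p\|_\infty\le b$.

\emph{Step 1: the trajectory and its derivatives.} Let $\Gamma=\sum_j|\alpha_j|+\sum_j|\beta_j|$. Let $x^0=x$, and let $x^j$ be the position after the $j$th drift of the trajectory. Induction over the stages shows that all momenta have $\|\cdot\|_\infty\le b+\Gamma\tau b\le2b$ and that
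\begin{equation}\label{eq:move}
\|x^j-x\|_\infty\le2\Gamma\tau b\le1\,.
\end{equation}
So~\eqref{eq:tensors} applies along the whole trajectory. Eliminating the intermediate momenta gives
\begin{equation}\label{eq:volterra}
x^j=x+\tau_jp-\sum_{l<j}c_{jl}\nabla V(x^l)\,,\qquad|\tau_j|\le\Gamma\tau\,,\qquad\sum_l|c_{jl}|\le\Gamma^2\tau^2\,.
\end{equation}
Denote the end point by $\Psi(x,p)$. An integrator of order at least two is exact for constant forces, so the end point has $\tau_j=\tau$ and $\sum_lc_{jl}=\tau^2/2$.

Put $\vartheta=\Gamma^2\tau^2b\le1/(4\Gamma)$. Differentiating~\eqref{eq:volterra} and using induction on $j$, we obtain
\begin{equation}\label{eq:first}
\|\partial_xx^j-I\|_\text{op}\le2\vartheta\le1\,,\qquad\|\partial_px^j\|_\text{op}\le2\Gamma\tau\,,\qquad\|\partial_p\Psi-\tau I\|_\text{op}\le\tau/2\,.
\end{equation}
For a fixed $x$ and a unit vector $v$, define $y(p)=(\partial_p\Psi)^{-1}(\partial_x\Psi)v$. Then $|y|\le4/\tau$.

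To bound $\partial_py$ at a point $p_0$, let $D$ be the derivative in the constant direction $(v,-y(p_0))$ of $(x,p)$-space. By~\eqref{eq:first}, $|Dx^j|\le2+8\Gamma$. Equation~\eqref{eq:volterra} gives
\[
\partial_pDx^j=-\sum_{l<j}c_{jl}\Big(\nabla^3V(x^l)[Dx^l]\,\partial_px^l+\nabla^2V(x^l)\,\partial_pDx^l\Big)\,.
\]
With~\eqref{eq:tensors} and induction, $\|\partial_pDx^j\|_\text{F}\le4\vartheta\Gamma\tau(2+8\Gamma)\le C\tau$. Differentiating $(\partial_p\Psi)y=(\partial_x\Psi)v$ shows that $(\partial_p\Psi)\,\partial_py=\partial_pD\Psi$ at $p_0$. Altogether,
\begin{equation}\label{eq:y}
|y|\le4/\tau\,,\qquad\|\partial_py\|_\text{F}\le C\,.
\end{equation}

\emph{Step 2: the energy error.} The norm $\|\cdot\|_1$ is sub-multiplicative, and $\|\partial_iV\|_1\le a\lambda+w$. Therefore each component of one integrator step is a polynomial in $(x,p,h)$ whose degree and norm are bounded by constants. Moreover $\|H\|_1\le N/2+\sum_i\|\partial_iV\|_1\le CN$. The change of $H$ in one step is thus a polynomial of bounded degree and of norm at most $CN$. It is divisible by $h^{m+1}$ because the integrator has order $m$. Summing over the $\tau/h$ steps and choosing $C_1$ large gives
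\begin{equation}\label{eq:energy}
|\Delta H|\le CN\tau h^m(2b)^C\le L^{-6}\,.
\end{equation}

\emph{Step 3: a smooth part of the kernel.} Let $\psi_1:\R\to[0,1]$ be smooth, supported in $(-b,b)$ and equal to one on $[2-b,b-2]$, with $|\psi_1'|\le1$. Put $\psi(p)=\prod_i\psi_1(p_i)$. Write $\E$ for the standard normal expectation. For large $N$, the normal tail bound gives $Z=\E\psi^2\ge1-1/N$ and $\E|\nabla\psi|^2\le1/N$.

For $x\in\cB$ define a Markov kernel by $Qg(x)=Z^{-1}\E[\psi(p)^2g(\Psi(x,p))]$. By~\eqref{eq:energy},
\begin{equation}\label{eq:minor}
K(x,\cdot)\ge\tfrac12Q(x,\cdot)\,,\qquad x\in\cB\,.
\end{equation}

Let $g$ be smooth and bounded. By the definition of $y$, we have $v\cdot\nabla_x(g\circ\Psi)=y\cdot\nabla_p(g\circ\Psi)$. Integration by parts in $p$ gives
\[
v\cdot\nabla Qg(x)=Z^{-1}\E\big[\big(g\circ\Psi-Qg(x)\big)\,\psi\,Y\big]\,,\qquad Y=p\cdot\psi y-\dv(\psi y)-y\cdot\nabla\psi\,.
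\]
Every smooth compactly supported vector field $F$ satisfies
\[
\E(p\cdot F-\dv F)^2=\E|F|^2+\E\operatorname{tr}\big((\partial_pF)^2\big)\le\E|F|^2+\E\|\partial_pF\|_\text{F}^2\,,
\]
again by Gaussian integration by parts. With $F=\psi y$ and~\eqref{eq:y}, this yields $\E Y^2\le C/\tau^2$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:grad}
|\nabla Qg(x)|^2\le C\tau^{-2}\Var_{Q(x,\cdot)}(g)\,,\qquad x\in\cB\,.
\end{equation}

\emph{Step 4: proof of (i).} Let $g$ be smooth and bounded, and put $s(x)^2=\Var_{K(x,\cdot)}(g)$. Recall that $\int s^2\md\pi=\cD_K(g)$. On $\cB$, inequality~\eqref{eq:minor} implies $2s^2\ge\Var_{Q(x,\cdot)}(g)+(Qg-Kg)^2$. With~\eqref{eq:grad},
\begin{equation}\label{eq:pointwise}
(Qg-Kg)^2\le2s^2\,,\qquad|\nabla Qg|^2\le C\tau^{-2}s^2\qquad\text{on }\cB\,.
\end{equation}

The function $\eta(x)=\min(1,\max(0,R+1-\|x\|_\infty))$ is $1$-Lipschitz, equals one on $\cC$ and vanishes outside $\cB$. Choose $c_g$ so that $\eta\,(Qg-c_g)$ has mean zero. The Poincar\'e inequality and~\eqref{eq:pointwise} give
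\begin{align*}
\|(Qg-c_g)\mathbf{1}_\cC\|^2&\le2P\int_\cB|\nabla Qg|^2\md\pi+2P\int_{\cB\setminus\cC}(Qg-c_g)^2\md\pi\\
&\le CP\tau^{-2}\cD_K(g)+4P\,\|(Kg-c_g)\mathbf{1}_{X\setminus\cC}\|^2\,.
\end{align*}
Together with $(Kg-c_g)^2\le4s^2+2(Qg-c_g)^2$ on $\cC$, this is the LGC with $\xi^{-1}=CP\tau^{-2}$ and $\Lambda=8P$. By~\eqref{eq:minor}, $c_g$ depends continuously on $g\in L^2(\pi)$, so the inequality extends to all such $g$. Since $4\epsilon(1+\Lambda)=1$, theorem~\ref{th:main}(b) applies with $\kappa\ge c/(PL^4)$.

By~\eqref{eq:first}, the map $\Psi(x,\cdot)$ is injective on the convex set $\|p\|_\infty\le b$, and its Jacobian determinant has modulus at least $(\tau/2)^N$. Thus $Q(x,\cdot)$ has a Lebesgue density bounded by $2(2/\tau)^N$. By~\eqref{eq:move} and~\eqref{eq:W}, we have $V\le CNL$ on its support and $\int\e^{-V}\md x\le\e^{CN}$. Hence $Q(x,\cdot)\le M\pi$ with $\ln M\le CNL$. Theorem~\ref{th:main}(c) with $\zeta=\frac12$ completes the proof of (i).

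\emph{Step 5: proof of (ii).} Here $L$ is of order $\ln N$. Equations~\eqref{eq:rows}, \eqref{eq:move}, \eqref{eq:volterra} and~\eqref{eq:first} give, for $x\in\cB$ and $\|p\|_\infty\le b$,
\begin{equation}\label{eq:expand}
\Big\|\Psi-x-\tau p+\tfrac{\tau^2}2\nabla V(x)\Big\|_\infty+\Big\|\partial_x\Psi-I+\tfrac{\tau^2}2\nabla^2V(x)\Big\|_\text{op}\le C\tau^3b^2\le\tfrac\mu4\tau^2\,.
\end{equation}
In particular, $\Psi(\cdot,p)$ contracts Euclidean distances in the convex set $\cB$ by the factor $1-\mu\tau^2/4$. Choose $n_1=\mathcal{O}(L^5)$ such that
\[
2R\sqrt N\,(1-\mu\tau^2/4)^{n_1}\le\tau/N\,.
\]

Start at $x^{(0)}\in\cC$ and iterate $x^{(t+1)}=\Psi(x^{(t)},p^{(t)})$ for $n_1$ trajectories, with independent normal momenta and without accept/reject steps. With probability $1-o(1)$ as $N\to\infty$, all momenta satisfy $\|p^{(t)}\|_\infty\le b$. We show that the iteration is then unlikely to leave $\cB$.

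Suppose that it first leaves at time $t_2$, say with $x_i^{(t_2)}>2R$. Let $t_1-1$ be the last earlier time at which $x_i\le R$. Then $x_i^{(t_1)}\le R+1\le\frac32R$ by~\eqref{eq:move}, so $j=t_2-t_1\ge1$. For $t_1\le t<t_2$ and large $N$,
\[
\partial_iV(x^{(t)})\ge a\lambda R^{a-1}-w(2R)^{a-2}\ge3\lambda R^{a-1}\,.
\]
By~\eqref{eq:expand}, the increment of $x_i$ at these times is at most $\tau p_i^{(t)}-\lambda\tau^2R^{a-1}$. Hence
\[
\tau\sum_{t_1\le t<t_2}p_i^{(t)}\ge\frac R2+j\lambda\tau^2R^{a-1}\ge\sqrt{2j\lambda\tau^2R^a}\,.
\]
For fixed $i$, $t_1$ and $t_2$, this event has probability at most $\e^{-\lambda R^a}\le N^{-2}$. A union bound over $i$, $t_1$, $t_2$ and the sign gives a total probability of at most $2n_1^2/N=o(1)$.

By~\eqref{eq:energy}, the HMC accepts all $n_1$ of these trajectories except with probability at most $n_1L^{-6}=o(1)$. Now start two copies of the HMC in $\cC$ and give them the same momenta. With probability $1-o(1)$, after $n_1$ trajectories they are at points $x,x'\in\cB$ with $|x-x'|\le\tau/N$. Inequality~\eqref{eq:grad}, applied to smooth $g$ with values in $[0,1]$, gives $\|Q(x,\cdot)-Q(x',\cdot)\|_\TV\le C/N$. By~\eqref{eq:minor}, one more trajectory can be coupled so that the copies meet with probability $\frac12-o(1)$.

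For large $N$ and $n_0>n_1$, the kernel $K^{n_0}$ therefore satisfies the hypothesis of theorem~\ref{th:main}(a) with $\xi=\frac14$. This proves (ii).
\end{proof}

\end{document}
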